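# Pairwise Interactions Suffice up to a Logarithm: Whitney Constants via Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that no three groups of features of a model interact by more than 1, however its $n$ features are merged into groups. We prove that the model is then uniformly within $O(\log n)$ of a quadratic polynomial, and that this order is optimal. The same holds on the solid cube, where it closes the gap between $\log n$ and $\log^2 n$ that Brudnyi and Kalton left for the third Whitney constant. The proof studies interactions through their behavior under merging, without assuming linearity. For approximation of higher degree the error grows like a power of $n$, which we determine. We also show that the conjecture of Brudnyi and Kalton on logarithmic growth for $\ell_p$ balls fails in every case that they left open.

## 1 Introduction

Many explanations of a black-box model are polynomials of low degree. Linear terms score single features, and quadratic terms score pairs. Patel, Strobel and Zick [17] study one such explanation, the Banzhaf interaction index. They characterize it without a linearity axiom. Their argument merges features repeatedly, keeps track of interactions with an axiom called *generalized 2-efficiency*, and stops at a game in which the interaction is known.

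We use the same setting for a different question: when does an accurate explanation of low degree exist? Consider an image classifier, and let $v(S)$ be its output when all pixels outside $S$ are reset to a baseline. An auditor merges pixels into regions in every possible way, and finds that no three regions interact by more than $\varepsilon$. Does some pairwise model reproduce $v$ on *every* set $S$, up to a small multiple of $\varepsilon$?

For two regions and linear models, Kalton and Roberts [14] proved that a constant multiple suffices. In general, the best multiple for $m$ regions and degree $m-1$ is a *Whitney constant*. We write $\kappa_m(n)$ for set functions and $w_m(\ell_p^n)$ for functions on the unit ball of $\ell_p^n$. Brudnyi and Kalton [2] proved
$$c\log n\le w_3(\ell_\infty^n)\le C\log^2 n .$$
They also conjectured that $w_m(\ell_p^n)$ has order $\log n$ for all $m\ge3$ and $1\le p<\infty$, while expressing doubt about $m\ge4$.

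### 1.1 Our Contributions

Our main result (Theorem 1) determines the order of the quadratic constants of the cube:
$$w_3(\ell_\infty^n)=\Theta(\log n),\qquad \kappa_3(n)=\Theta(\log n).$$
The proof merges independent players in $O(\log n)$ rounds. Done directly, each round costs $\log n$, because a few coordinates of a merged player become large. We construct a nearby interaction measure for which each round costs a constant (Section 3).

Second, we treat higher orders (Section 4). For $m\ge4$ and $2\le p\le\infty$, both $w_m(\ell_p^n)$ and $\kappa_m(n)$ equal $n^{(m-3)/2}$ up to logarithmic factors. For $1<p<2$, the growth is polynomial already when $m=3$. Together with the cases proved in [2], this gives a complete classification:

> For $m\ge3$ and $1\le p\le\infty$, the constant $w_m(\ell_p^n)$ has order $\log n$ exactly when $p=1$, or $m=3$ and $p\ge2$. In all other cases it grows at least like a power of $n$.

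### 1.2 Related Work

**Interaction indices.** The 2-efficiency axiom is due to Lehrer [15]. Grabisch and Roubens [8] extended it to interactions and introduced the limit condition. The link between Banzhaf interactions and least squares approximation comes from Hammer and Holzman [9]. Our concern is uniform approximation.

**Nearly additive set functions.** Work on the Kalton–Roberts theorem has concentrated on the numerical value of its constant [6, 7, 10]. That theorem is an essential input to our proof.

**Whitney constants.** The closest work is [2]; see [3, 12] for later variants of the problem. Brudnyi and Kalton bound $w_3$ of an $n$-dimensional normed space by $\log n$ times the square of its type 2 constant, which accounts for the second logarithm on the cube. Their lower bounds for $\ell_p^n$ are logarithmic. They also give an upper bound of order $n^{(m-3)/2}\log n$ for $p\ge2$. Their introduction prints the range of this bound as including $p=\infty$, but their Theorem 4.3 gives $\log^2 n$ for the cube when $m=3$, and their list of established cases excludes the cube. We prove the higher-order upper bound in the form that we need.

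**Techniques.** Lemma 2 is a game-theoretic form of classical polarization (see [18]). Doubling arguments like Lemma 3 go back to Enflo, Lindenstrauss and Pisier [5]. Truncating and absorbing the tails, as in Lemma 5, is modeled on a standard proof of Grothendieck's inequality [4]. The lower bounds use the logarithmic function of Kalton and Peck [13] and the set systems of Nisan and Wigderson [16].

## 2 Preliminaries

Throughout, $d=m-1$ and $n$ is sufficiently large. The letters $c,C$ denote positive constants whose values may change. They depend at most on $m$ and $p$.

**Games.** Let $N=\{1,\dots,n\}$. A game is a function $v:2^N\to\mathbb R$. For disjoint $S,T$, its discrete derivative is
$$\partial_Sv(T)=\sum_{L\subseteq S}(-1)^{|S|-|L|}v(T\cup L).$$
The Banzhaf interaction index $I^v(S)$ is the average of $\partial_Sv(T)$ over $T\subseteq N\setminus S$. Write $v_{[ij]}$ for the game in which $i$ and $j$ act as one player $[ij]$. Generalized 2-efficiency and the limit condition state that
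$$I^{v_{[ij]}}(S\cup[ij])=I^v(S\cup i)+I^v(S\cup j),\qquad I^v(N)=\partial_Nv(\emptyset).$$
For $S=N\setminus\{i,j\}$ we have $I^v(S\cup i)=\partial_{S\cup i}v(\emptyset)+\frac12\partial_Nv(\emptyset)$. Hence
$$\partial_{S\cup[ij]}v_{[ij]}(\emptyset)=\partial_{S\cup i}v(\emptyset)+\partial_{S\cup j}v(\emptyset)+\partial_Nv(\emptyset).\tag{1}$$
Thus interactions add under merging, up to one interaction of the next order.

Let $\omega_m(v)$ be the largest interaction among $m$ merged features:
$$\omega_m(v)=\max\Big|\sum_{L\subseteq\{1,\dots,m\}}(-1)^{m-|L|}\,v\Big(T\cup\bigcup_{s\in L}A_s\Big)\Big|,$$
where $T,A_1,\dots,A_m$ range over pairwise disjoint sets. Let $E_m(v)$ be the uniform distance from $v$ to the polynomials of degree at most $d$ in the indicator vector of $S$. Define $\kappa_m(n)=\sup\{E_m(v):\omega_m(v)\le1\}$.

**Convex bodies.** For a continuous function $f$ on a convex body $K\subset\mathbb R^n$, let
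$$\omega_m(f)=\sup_{x,\,x+mh\in K}\Big|\sum_{j=0}^m(-1)^{m-j}\binom mj f(x+jh)\Big|.$$
Let $E_m(f)$ be the uniform distance from $f$ to the polynomials of degree at most $d$. The Whitney constant $w_m(K)=\sup\{E_m(f):\omega_m(f)\le1\}$ is invariant under affine bijections. We use three known facts.

* **(F1)** For fixed $m$ and $k$, the constants $w_m(K)$ are uniformly bounded over convex bodies of dimension at most $k$ [1, 2].
* **(F2)** For $2\le p\le\infty$, the constants $w_2(\ell_p^n)$ are bounded by an absolute constant [2, Section 3]. The case $p=\infty$ rests on [14].
* **(F3)** $w_3(\ell_p^n)=\Theta(\log n)$ for $2\le p<\infty$, and $w_m(\ell_1^n)=\Theta(\log n)$ [2].

The next lemma, proved in the appendix, transfers upper bounds to games.

**Lemma 1.** $\kappa_m(n)\le2^m\,w_m(\ell_\infty^n)$.

## 3 An Axiomatic Treatment of Approximate Interactions

We begin by using (1) to write a function as the diagonal of an interaction that is nearly affine in each player.

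**Lemma 2.** *Let $f\in C(K)$ with $\omega_m(f)\le1$. There is a continuous symmetric function $F_0$ on $K^d$ such that $F_0(x,\dots,x)=f(x)$, and $\omega_2\le C$ in each variable separately.*

*Proof.* Give each player $i$ a mass $\mu_i>0$ and a location $x_i\in K$. Put $v(\emptyset)=0$ and
$$v(S)=\mu(S)^d\,f\Big(\frac1{\mu(S)}\sum_{i\in S}\mu_ix_i\Big),\qquad \mu(S)=\sum_{i\in S}\mu_i .$$
Merging two players yields one player with their total mass, located at their barycenter. For $d$ players of unit mass, let $F_0(x_1,\dots,x_d)=\partial_{\{1,\dots,d\}}v(\emptyset)/d!$. The identity $\sum_S(-1)^{d-|S|}|S|^d=d!$ gives $F_0(x,\dots,x)=f(x)$.

Consider $d+1$ players of total mass $d$. By (F1), on the convex hull of their locations $f$ is within $C$ of a polynomial $P$ of degree at most $d$. The function $\mu^dP(z/\mu)$ is a homogeneous polynomial of degree $d$ in $(\mu,z)$. So the game defined by $P$ has degree at most $d$, and its derivative of order $d+1$ vanishes. The derivative of order $d+1$ of $v$ is therefore $O(1)$.

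Fix players $2,\dots,d$ with unit masses. Let $J(\mu,x)$ be the top derivative when the first player has mass $\mu$ and location $x$. By (1),
$$J\big(1,\tfrac{x+y}2\big)=J(\tfrac12,x)+J(\tfrac12,y)+O(1).$$
Taking $y=x$ gives $J(1,x)=2J(\frac12,x)+O(1)$. Hence $J(1,x)+J(1,y)-2J(1,\frac{x+y}2)=O(1)$. ∎

For the rest of this section, $m=3$, $Q=[-1,1]^n$, and $\|\cdot\|$ is the maximum norm. Fix $f\in C(Q)$ with $\omega_3(f)\le1$, and take $F_0$ from Lemma 2. By (F2), $F_0$ is within $C$ of an affine function in each variable. So
$$F_1(x,y)=\frac14\sum_{a,b=\pm1}ab\,F_0(ax,by)$$
is within $C$ of a linear function in each variable. The bound on second differences also gives
$$F_0(x,y)=F_1(x,y)+F_0(x,0)+F_0(0,y)-F_0(0,0)+O(1).$$

Put $F(x,y)=\|x\|\|y\|\,F_1(x/\|x\|,y/\|y\|)$, with value $0$ if either argument is $0$. Near-linearity gives $|F-F_1|\le C$ on $Q^2$. The function $F$ is continuous, and for every $y$ there is a linear function $\ell_y$ such that
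$$F(ax,by)=ab\,F(x,y),\qquad |F(x,y)-\ell_y(x)|\le C\|x\|\|y\|\tag{2}$$
for all $x\in\mathbb R^n$ and $a,b\in\mathbb R$. The same holds with the two variables exchanged.

Let $M$ be the uniform distance on $Q^2$ from $F$ to the bilinear forms. Then $E_3(f)\le M+C$, so our goal is $M\le C\log n$. Assume $M>0$. Subtracting a best bilinear approximation preserves (2), so we may assume that $|F(x,y)|\le M\|x\|\|y\|$.

By duality for uniform approximation from a finite-dimensional space, there are finitely many points $(x_j,y_j)\in Q^2$ and weights $c_j$ with
$$\sum|c_j|=1,\qquad \sum c_jx_jy_j^\top=0,\qquad \sum c_jF(x_j,y_j)=M.$$
Absorb the sign of $c_j$ into $x_j$. This gives a random pair $(X_\circ,Y_\circ)$ in $Q^2$ with
$$\mathbb E\,X_\circ Y_\circ^\top=0,\qquad \mathbb E\,F(X_\circ,Y_\circ)=M.\tag{3}$$

We now regard random vectors as players. Unless stated otherwise, they take finitely many values in $\mathbb R^n$. We measure them coordinate by coordinate:
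$$[X]_q=\max_i\|X_i\|_{L_q},\qquad 1\le q\le\infty .$$
An *interaction functional* is a real function $V(X,Y)$ of jointly distributed players with two properties. It is homogeneous: $V(aX,bY)=ab\,V(X,Y)$ for real $a,b$. It depends only on the law of $(\epsilon X,\epsilon Y)$, where $\epsilon$ is an independent uniform sign.

We say that $V$ has *defect at most $D$ for a norm $\nu$* if it satisfies the following axioms, together with their mirror images in the second argument.

* **Additivity (Add):** $|V(X+X',Y)-V(X,Y)-V(X',Y)|\le D\,(\nu(X)+\nu(X'))\,\nu(Y)$. This is an approximate form of generalized 2-efficiency.
* **Null effect (Null):** if $\mathbb E[X\mid Y]=0$, then $|V(X,Y)|\le D\,\nu(X)\,\nu(Y)$.

Our basic example is
$$\Phi(X,Y)=\mathbb E\,F(X,Y).$$
By (2), it has defect at most $C$ for $[\cdot]_\infty$. For (Null), note that $\mathbb E[X\mid Y]=0$ implies $\mathbb E\,\ell_Y(X)=0$.

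Fix $r=38$. Since $\mathbb E\|X\|\|Y\|\le n[X]_2[Y]_2$, the functional $\Phi$ has defect at most $Cn$ for $[\cdot]_r$. We will remove the factor $n$ by modifying $\Phi$.

### 3.1 Two Ways to Merge Players

The first way is to average. Let $(X^{(j)},Y^{(j)})$ be independent copies of $(X,Y)$, and let $\epsilon_j$ be independent uniform signs. Define
$$S_tX=\frac1{\sqrt t}\sum_{j=1}^t\epsilon_jX^{(j)},\qquad S_tY=\frac1{\sqrt t}\sum_{j=1}^t\epsilon_jY^{(j)},\qquad V_t(X,Y)=V(S_tX,S_tY).$$
Then $V_t$ is again an interaction functional, and $V_1=V$.

**Lemma 3.** *Suppose that $V$ has defect at most $A$ for $[\cdot]_r$, and let $t$ be a power of two. Then $V_t$ has defect at most $CA$ for the norm*
$$\nu_t(X)=\max\{[X]_2,\ t^{1/r-1/2}[X]_r\}.$$
*Moreover, $|V_t(X,Y)-V(X,Y)|\le CA\log t\,[X]_r[Y]_r$.*

*Proof.* Rosenthal's inequality [19] states that independent centered variables satisfy
$$\Big\|\sum\xi_j\Big\|_{L_r}\le C_r\max\Big\{\Big(\sum\|\xi_j\|_{L_2}^2\Big)^{1/2},\Big(\sum\|\xi_j\|_{L_r}^r\Big)^{1/r}\Big\}.$$
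It gives $[S_tX]_r\le C\nu_t(X)\le C[X]_r$. The operation $S_t$ respects sums, and $\mathbb E[X\mid Y]=0$ implies $\mathbb E[S_tX\mid S_tY]=0$. This proves the first claim.

Let $(P,P')$ and $(R,R')$ be independent copies of $(S_tX,S_tY)$. Then $V_{2t}(X,Y)=\frac12V(P+R,P'+R')$. Expand this into four terms by (Add). The terms $V(P,R')$ and $V(R,P')$ are controlled by (Null), and each of the other two equals $V_t(X,Y)$. So $|V_{2t}(X,Y)-V_t(X,Y)|\le CA[X]_r[Y]_r$. Summing over the doublings proves the second claim. ∎

The second way applies when one player rarely affects any given coordinate. We make its copies disjoint, and merge their partners by a majority vote. Both merged players stay bounded.

**Lemma 4.** *Let $k$ be odd and $k\delta\le\frac12$. Let $R$ be an interaction functional with $|R(X,Y)|\le b[X]_\infty[Y]_\infty$. Suppose that the errors in (Add), (Null) and their mirror images are at most $e$ whenever all first arguments satisfy $[X]_\infty\le3$ and $[X]_1\le2k\delta$, and all second arguments satisfy $[Y]_\infty\le2$. If $[Z]_\infty\le1$, $[Z]_1\le\delta$ and $[Y]_\infty\le1$, then*
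$$|R(Z,Y)|\le\frac{4b}{\sqrt k}+10e\sqrt k .$$
*The same holds with the two arguments exchanged.*

*Proof.* After multiplying by a random sign, we may assume that $(Z,Y)$ and $(-Z,-Y)$ have the same law. Take $k$ independent copies $(Z^{(j)},Y^{(j)})$. Given these, make the following choices independently. Copy $j$ *claims* coordinate $i$ with probability $|Z^{(j)}_i|$. It also casts a *vote* in $\{-1,1\}$ on coordinate $i$, with mean $Y^{(j)}_i$.

Let $p_i=\mathbb E|Z_i|\le\delta$, and define
$$\tilde Z^{(j)}_i=\begin{cases}\operatorname{sign}(Z_i^{(j)})\,(1-p_i)^{-(k-1)}&\text{if $j$ is the only copy that claims $i$,}\\0&\text{otherwise.}\end{cases}$$
These vectors have disjoint supports. Their entries are at most $2$ in absolute value, since $(1-\delta)^{k-1}\ge\frac12$. Also,
$$[\tilde Z^{(j)}]_1\le\delta,\qquad \mathbb E\big[\tilde Z^{(j)}\mid Z^{(j)},Y^{(j)}\big]=Z^{(j)}.\tag{4}$$

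Let $Z^*=\sum_j\tilde Z^{(j)}$, and let $Y^*_i$ be the majority of the votes on coordinate $i$. Condition on $(Z^{(j)},Y^{(j)})$ and on all claims. This determines $\tilde Z^{(j)}$. By symmetry, the other $k-1$ votes on coordinate $i$ are still independent uniform signs. The conditional mean of $Y^*$ is therefore $\beta Y^{(j)}$, where
$$\beta=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{2\sqrt k}$$
is the Banzhaf index of a voter in the majority game. Hence
$$\mathbb E\big[Y^*-\beta Y^{(j)}\mid\tilde Z^{(j)}\big]=0.\tag{5}$$

We now pass along the chain
$$R(Z^*,Y^*),\qquad \sum_jR(\tilde Z^{(j)},Y^*),\qquad \beta\sum_jR(\tilde Z^{(j)},Y^{(j)}),\qquad k\beta\,R(Z,Y).$$
The first step uses (Add) $k-1$ times. The second uses (Add) and (Null) once for each $j$, by (5). The third does the same, by (4). All arguments are in the permitted range, so the total error is at most $5ke$. Since $|R(Z^*,Y^*)|\le2b$ and $k\beta\ge\sqrt k/2$, the claim follows. ∎

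### 3.2 Approximation Result

The two merging operations combine to give the modification of $\Phi$ that we need.

**Lemma 5.** *There are an absolute constant $A$ and an interaction functional $V$, of defect at most $A$ for $[\cdot]_r$, such that*
$$|V(X,Y)-\Phi(X,Y)|\le A\,[X]_\infty[Y]_\infty .$$

*Proof.* Call a number $A$ *feasible* if such a $V$ exists. The choice $V=\Phi$ shows that $Cn$ is feasible. Let $A$ be feasible, with functional $V$, and let $L\ge2$ be a power of two. We show that $C_1\Gamma$ is feasible, where $C_1$ is absolute and
$$\Gamma=L^5+A\,\frac{\log L}{L}.$$
This suffices. Fix $L$ with $C_1(\log L)/L\le\frac12$. Then $A$ can be replaced by $C_1L^5+A/2$, and after finitely many repetitions $3C_1L^5$ is feasible.

*Step 1: comparison on rare effects.* Put $t=L^r$ and $\eta=L^{1-r/2}=L^{-18}$. Let $U=V_t$ and $\nu=\nu_t=\max\{[\cdot]_2,\eta[\cdot]_r\}$. By Lemma 3, $U$ has defect at most $CA$ for $\nu$, and
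$$|\Phi(X,Y)-U(X,Y)|\le CA\log L\,[X]_\infty[Y]_\infty.$$

Apply Lemma 4 to $R=\Phi-U$, with $\delta=\eta$ and $k=L^6+1$. A permitted first argument satisfies $\nu(X)\le\max\{\sqrt{6k\eta},3\eta\}\le CL^{-6}$. So we may take $e=C(1+AL^{-6})$ and $b=CA\log L$. The resulting bound is $C(L^3+AL^{-3}\log L)$. Rescaling both arguments by $L$, we obtain
$$|\Phi(Z,Y)-U(Z,Y)|\le C\Gamma\quad\text{if }[Z]_\infty\le L,\ \ \nu(Z)\le\eta,\ \ [Y]_\infty\le L.\tag{6}$$
The mirror statement holds as well.

*Step 2: gluing.* A *splitting* of $X$ is a pair $\mathbf X=(X^0,X^1)$ with $X^0+X^1=X$. Give such pairs the norm
$$|\mathbf X|=\max\{[X^0]_\infty/L,\ \nu(X^1)/\eta\},$$
and define
$$W(\mathbf X,\mathbf Y)=\Phi(X^0,Y^0)+U(X^0,Y^1)+U(X^1,Y^0)+U(X^1,Y^1).$$
Apply the axioms term by term, using $\nu(X^0)\le L|\mathbf X|$. This shows that $W$ satisfies (Add) and (Null) for the norm $|\cdot|$, with defect at most $C(L^2+AL\eta)\le C\Gamma$.

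If $\mathbf Z=(Z,-Z)$, then $W(\mathbf Z,\mathbf Y)=\Phi(Z,Y^0)-U(Z,Y^0)$. By (6) and homogeneity, its absolute value is at most $C\Gamma|\mathbf Z||\mathbf Y|$. Two splittings $\mathbf X,\mathbf X'$ of the same player differ by such a pair. So (Add) gives
$$|W(\mathbf X,\mathbf Y)-W(\mathbf X',\mathbf Y)|\le C\Gamma\,(|\mathbf X|+|\mathbf X'|)\,|\mathbf Y|,\tag{7}$$
and likewise in the second argument.

*Step 3: the new functional.* The *canonical* splitting of $X$ puts into $X^1$ the entries of absolute value greater than $L[X]_r$, and the other entries into $X^0$. Then $[X^1]_2\le L^{1-r/2}[X]_r=\eta[X]_r$, so $|\mathbf X|\le[X]_r$.

Define $V'(X,Y)=W(\mathbf X,\mathbf Y)$, using canonical splittings. These commute with scalars and with random signs, so $V'$ is an interaction functional. We check the three requirements, each with constant $C\Gamma$.

* For (Add), the sum of the canonical splittings of $X$ and $X'$ is a splitting of $X+X'$, of norm at most $[X]_r+[X']_r$. Apply (7), and then (Add) for $W$.
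* For (Null), suppose that $\mathbb E[X\mid Y]=0$. Then $\mathbf X-\mathbb E[\mathbf X\mid Y]$ is a splitting of $X$, of norm at most $2[X]_r$. Its conditional mean given $\mathbf Y$ is zero. Apply (7), and then (Null) for $W$.
* For closeness to $\Phi$, note that $W((X,0),(Y,0))=\Phi(X,Y)$. Both $(X,0)$ and the canonical splitting of $X$ have norm at most $[X]_\infty$. Apply (7) in each argument.

The mirror axioms follow in the same way. Hence $C_1\Gamma$ is feasible. ∎

**Theorem 1.** *Both $w_3(\ell_\infty^n)$ and $\kappa_3(n)$ lie between $c\log n$ and $C\log n$, for absolute constants $c,C>0$.*

*Proof.* The lower bounds are in Lemma 7 below; for $w_3$ the lower bound is due to [2]. By Lemma 1, it remains to prove $M\le C\log n$.

Take $V$ from Lemma 5 and the pair from (3). Choose a power of two $t\in[n^5,2n^5]$, and put $(S,S')=(S_tX_\circ,S_tY_\circ)$. Lemmas 3 and 5 give
$$|M-V(S,S')|\le C\log n.\tag{8}$$

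*Returning to $\Phi$.* Let $k=(100t)^2+1$. Choose $\lambda=C\sqrt{\log n}$ so large that $\delta=2e^{-\lambda^2/2}$ satisfies $k\delta\le(t\sqrt k)^{-r}$. Write $S=P+T$, where $T$ holds the entries of absolute value greater than $\lambda$. Write $S'=P'+T'$ in the same way. All these vectors have $[\cdot]_r\le C$ and $[\cdot]_\infty\le\sqrt t$. By (Add),
$$V(S,S')=V(P,P')+V(T,S')+V(P,T')+O(1).$$

Hoeffding's inequality gives $\Pr(T_i\ne0)\le\delta$. So Lemma 4 applies to $V$ and $(T/\sqrt t,S'/\sqrt t)$, with $b=M+C$ and $e=C(k\delta)^{1/r}$. It yields
$$|V(T,S')|\le t\Big(\frac{4(M+C)}{\sqrt k}+C\sqrt k\,(k\delta)^{1/r}\Big)\le\frac M{25}+C.$$
The same bound holds for $V(P,T')$. Moreover, $|V(P,P')-\Phi(P,P')|\le C\lambda^2$. Combining these with (8),
$$M\le|\Phi(P,P')|+\frac M{10}+C\log n.\tag{9}$$

*The merged players are almost independent.* We use Zhai's central limit theorem [20, Theorem 1.1]. It concerns the normalized sum of $t$ independent, identically distributed, centered vectors in $\mathbb R^D$ of Euclidean norm at most $\rho$. This sum can be coupled to a centered Gaussian vector of the same covariance, with root mean square Euclidean distance at most $5\sqrt D\rho(1+\log t)/\sqrt t$.

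Apply it to $(S,S')$, with $D=2n$ and $\rho=\sqrt{2n}$, to get a Gaussian pair $(G,G')$. Since $\mathbb E\|T\|^2$ and $\mathbb E\|T'\|^2$ are at most $nt\delta\le n^{-2}$, we have
$$\mathbb E\|P-G\|^2+\mathbb E\|P'-G'\|^2\le C/n^2.$$
The coordinates of $G$ and $G'$ have variance at most $1$, so $\mathbb E\|G\|^2+\mathbb E\|G'\|^2\le C\log n$. By (3), $G$ and $G'$ are uncorrelated, and hence independent. As $F$ is odd in each variable, $\mathbb E\,F(G,G')=0$.

Finally, (2) gives
$$|F(P,P')-F(G,G')|\le M\big(\|P-G\|\|P'\|+\|G\|\|P'-G'\|\big)+C(\|P\|+\|G\|)(\|P'\|+\|G'\|).$$
Taking expectations, $|\Phi(P,P')|\le CM\sqrt{\log n}/n+C\log n$. For large $n$, (9) becomes $M\le M/2+C\log n$. ∎

## 4 Higher-Order Interactions and Other Geometries

Our lower bounds use sums of many bumps, only a few of which are active at any one point. In this section the domain $K$ is either a convex body or $\{-1,1\}^n$. In the second case we identify functions with games, and $w_m(K)$ means $\kappa_m(n)$.

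**Lemma 6.** *Let $J>(n+1)^d$ and $0<\tau\le\frac12$. Let $u_1,\dots,u_J\in K$, and let $a_1,\dots,a_J$ be linear functions with $a_j(u_j)=1$ and $|a_j(u_i)|\le\tau$ for $i\ne j$. For $x\in K$, let $I(x)=\{j:|a_j(x)|>\tau\}$.*

1. *If $|I(x)|\le s$ for all $x\in K$, then $w_m(K)\ge c/(s\tau^d)$.*
2. *If $d=2$ and $\sum_{j\in I(x)}a_j(x)^2\le B$ for all $x\in K$, then $w_3(K)\ge c\log(1/\tau)/B$.*

*Proof.* The polynomials of degree at most $d$ form a space of dimension less than $J$. So there is a nonzero vector $(c_j)$ with $\sum_jc_jP(u_j)=0$ for every such polynomial $P$. For a continuous function $\varphi$ that vanishes on $[-\tau,\tau]$, put
$$f(x)=\sum_j\operatorname{sign}(c_j)\,\varphi(a_j(x)).$$
Then $\sum_jc_j(f-P)(u_j)=\varphi(1)\sum_j|c_j|$, so $E_m(f)\ge\varphi(1)$.

In both settings, a difference of order $m$ is a signed sum over the $2^m$ vertices of a possibly degenerate parallelepiped. It annihilates each $a_j^d$. Only indices that lie in $I(x)$ for some vertex $x$ contribute to the difference of $f$.

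For part 1, take $\varphi(z)=z^d-\bar z^{\,d}$, where $\bar z$ is the point of $[-\tau,\tau]$ nearest to $z$. Then $\varphi(1)\ge\frac12$. At most $2^ms$ indices contribute, each at most $2^m\tau^d$. So $\omega_m(f)\le4^ms\tau^d$.

For part 2, take $\varphi(z)=z^2\log_+(|z|/\tau)$. Let $\rho_j$ be the maximum of $|a_j|$ over the eight vertices. For $0<|z|\le\rho_j$,
$$|\varphi(z)-z^2\log_+(\rho_j/\tau)|\le z^2\log(\rho_j/|z|)\le\rho_j^2 .$$
So index $j$ contributes at most $8\rho_j^2$. The sum of $\rho_j^2$ over the contributing indices is at most $8B$. Hence $\omega_3(f)\le64B$. ∎

**Lemma 7.** *Suppose that $K$ contains $\{-1,1\}^n$ and lies in the Euclidean ball of radius $\sqrt n$. Then $w_3(K)\ge c\log n$, and $w_m(K)\ge c(n/\log n)^{(m-3)/2}$ for $m\ge4$.*

*Proof.* Put $J=(n+1)^d+1$, $s=\lfloor n/\log(5J)\rfloor$ and $\tau=6/\sqrt s$. Choose the $u_j$ independently and uniformly from $\{-1,1\}^n$, and let $a_j(x)=\langle x,u_j\rangle/n$. For $i\ne j$, Hoeffding's inequality gives $\Pr(|a_j(u_i)|>\tau)\le2(5J)^{-18}$. With high probability none of these events occurs.

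Fix a set $I$ of $s$ indices and a unit vector $z\in\mathbb R^I$. The coordinates $\xi$ of $\sum_{j\in I}z_ju_j$ are independent. For a standard Gaussian $g$, each satisfies
$$\mathbb E\,e^{\xi^2/4}=\mathbb E\,e^{g\xi/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
So $\Pr(\|\sum z_ju_j\|_2^2>8n)\le2^{n/2}e^{-2n}$. Take a union bound over $I$, and over $z$ in a $\frac12$-net of the unit sphere. There are at most $(5J)^s\le e^n$ choices. Thus, with high probability, $\|\sum z_ju_j\|_2^2\le32n$ for all $I$ and all unit vectors $z$.

By transposition, $\sum_{j\in I}a_j(x)^2\le32$ whenever $x\in K$ and $|I|\le s$. Since $s\tau^2=36$, this forces $|I(x)|<s$. Both claims now follow from Lemma 6. ∎

**Theorem 2.**

1. *For $m\ge4$ and $2\le p\le\infty$, both $w_m(\ell_p^n)$ and $\kappa_m(n)$ lie between*
$$c\,(n/\log n)^{(m-3)/2}\quad\text{and}\quad C\,n^{(m-3)/2}\log n .$$
2. *For $m\ge3$ and $1<p<2$, we have $w_m(\ell_p^n)\ge c\,n^{(p-1)(m-1-p)/(2p)}$.*

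*Proof.* For part 1, Lemma 7 applies to $\{-1,1\}^n$ and to the $\ell_p$ ball of radius $n^{1/p}$. The upper bounds follow from Lemma A in the appendix, together with Theorem 1, (F2), (F3) and Lemma 1.

For part 2, let $q=p/(p-1)>2$, and choose a prime $k\in[\sqrt n/2,\sqrt n]$. Identify $k^2$ of the coordinates with $\mathbb F_k^2$. Let $S_1,\dots,S_J$ be the graphs of the polynomials of degree at most $2d$ over $\mathbb F_k$. Then $J=k^{2d+1}>(n+1)^d$, and two distinct graphs share at most $2d$ points. Put
$$u_j=k^{-1/p}\mathbf 1_{S_j},\qquad a_j(x)=k^{-1/q}\sum_{i\in S_j}x_i,\qquad s=\lceil k^{p-1}\rceil,\qquad \tau^q=\frac{4d+1}k .$$
Then $a_j(u_j)=1$, and $|a_j(u_i)|\le2d/k\le\tau$ for $i\ne j$.

Suppose that $\|x\|_p\le1$ and that $I(x)$ contains $s$ indices. Let $D_i$ count how many of these $s$ graphs contain coordinate $i$. Hölder's inequality gives $s\tau<k^{-1/q}\|D\|_q$. On the other hand,
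$$\sum_iD_i=sk,\qquad \sum_iD_i(D_i-1)\le2ds^2,\qquad D_i^q\le D_i+2s^{q-2}D_i(D_i-1).$$
So $\|D\|_q^q\le sk+4ds^q$. This gives $\tau^q<s^{1-q}+4d/k\le(4d+1)/k$, a contradiction.

Lemma 6 now gives $w_m(\ell_p^n)\ge c/(s\tau^d)\ge c\,k^{(p-1)(d-p)/p}$. ∎

Theorems 1 and 2, with (F3), prove the classification stated in Section 1.1.

## 5 Discussion and Future Work

A bound on the interactions among merged features guarantees an accurate polynomial model, and the strength of the guarantee depends sharply on the degree. The loss is constant for linear models, logarithmic for pairwise models, and a power of $n$ from degree three onward.

Several questions remain. For $m\ge4$ and $p\ge2$, our bounds differ by a power of $\log n$. For $1<p<2$, we prove polynomial growth but do not determine its exponent. Finally, Theorem 1 is an existence result with a large constant. It would be useful to find a pairwise model of this accuracy from few queries to the black box.

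## Appendix: Technical Results

*Proof of Lemma 1.* Let $f$ be the multilinear extension of $v$ to $[0,1]^n$. Since $E_m(v)\le E_m(f)$, it suffices to show that $\omega_m(f)\le2^m\omega_m(v)$.

Let $x,x+mh\in[0,1]^n$. Place each feature $i$, independently, in at most one of the sets $T,A_1,\dots,A_m,B_1,\dots,B_m$:

* If $h_i\ge0$, it joins $T$ with probability $x_i$, and each $A_s$ with probability $h_i$.
* If $h_i<0$, it joins $T$ with probability $x_i+mh_i$, and each $B_s$ with probability $|h_i|$.

For $L\subseteq\{1,\dots,m\}$, the set $T\cup\bigcup_{s\in L}A_s\cup\bigcup_{s\notin L}B_s$ contains $i$ with probability $x_i+|L|h_i$. Write $\sigma_Av(T)=v(T\cup A)$. The difference of order $m$ of $f$ at $x$, with step $h$, then equals
$$\mathbb E\prod_{s=1}^m(\sigma_{A_s}-\sigma_{B_s})\,v(T).$$
Write each factor as $(\sigma_{A_s}-1)-(\sigma_{B_s}-1)$ and expand. This gives $2^m$ terms, each at most $\omega_m(v)$ in absolute value. ∎

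**Lemma A.** *For $m\ge4$ and every convex body $K\subset\mathbb R^n$,*
$$w_m(K)\le C\,n^{(m-3)/2}\big(w_2(K)+w_3(K)\big).$$

*Proof.* Let $\omega_m(f)\le1$, take $F_0$ from Lemma 2, and put $H(x,y_1,\dots,y_{d-2})=F_0(x,x,y_1,\dots,y_{d-2})$.

Suppose that $x,x+3h\in K$. The array $F_0(x+ih,x+jh,y_1,\dots,y_{d-2})$, for $0\le i,j\le3$, has bounded second differences in each index. So it is within $C$ of the bi-affine function of $(i,j)$ that agrees with it on $\{0,1\}^2$. The diagonal of that function is quadratic, and hence $H$ has $\omega_3\le C$ in the variable $x$. There is therefore a bounded function $G$, quadratic in $x$, with $|H-G|\le Cw_3(K)$.

By the Kadets–Snobar theorem [11], every $k$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt k$. Let $\Pi$ be such a projection from the bounded functions on $K$ onto the affine functions, so that $\|\Pi\|\le\sqrt{n+1}$. Let $\Pi_i$ denote its action in the variable $y_i$.

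The function $\tilde G=\Pi_1\cdots\Pi_{d-2}G$ is quadratic in $x$ and affine in each $y_i$. Moreover,
$$H-\tilde G=\sum_{i=1}^{d-2}\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)H+\Pi_1\cdots\Pi_{d-2}(H-G).$$
As $H$ is within $Cw_2(K)$ of an affine function of $y_i$, we have $|(1-\Pi_i)H|\le C\sqrt n\,w_2(K)$. Thus
$$|H-\tilde G|\le Cn^{(d-2)/2}\big(w_2(K)+w_3(K)\big).$$
Setting every $y_i=x$ turns $H$ into $f$, and $\tilde G$ into a polynomial of degree at most $d$. ∎
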